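\documentclass[11pt,reqno,preprint,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[2]
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Pb}{\mathrm{P}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{On the Sharp Detection Boundary for Testing Multiple Largest Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
\noindent Consider $m$ independent $p$-dimensional problems of covariance comparison, MANOVA or canonical correlation analysis. The union-intersection test of the global null hypothesis rejects when the largest of the $m$ greatest root statistics is large. We determine when this test is optimal. For alternatives in which $m^{1-\beta}$ of the problems carry a rank one spike, $1/2<\beta\le1$, we find the sharp detection boundary among all invariant tests, for every sequence $m\to\infty$ with $\log m=o(p)$. No function of the greatest roots has a better boundary than their maximum. The maximum attains the optimal boundary if and only if $m$ grows faster than every power of $p$. Otherwise it is beaten at every sparsity level by an adaptive test that uses all the roots. When $m\le p^{1/12-\eps}$, that test detects even a single spike lying below the phase transition. The proof rests on an asymptotic formula for the moments of the likelihood ratio of all orders in $(0,2)$, valid on both sides of the transition and inside its critical window.

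\smallskip
\noindent AMS 2020 subject classifications: 62H15, 60B20, 62C20, 60F10.

\noindent Key words and phrases: Detection boundary, greatest root statistic, Jacobi ensemble, MANOVA, multiple testing, R\'enyi divergence, spiked model, union-intersection test
\end{abstract}
\maketitle

\section{Introduction}\label{Intro}

\noindent Let $A$ and $B$ be the $p\times p$ error and hypothesis matrices of a Gaussian multivariate testing problem, with $n_1$ and $n_2$ degrees of freedom. Invariant tests depend on the data through the roots $\theta_1>\dots>\theta_p$ of
\[
\det[B-\theta(A+B)]=0,
\]
and Roy's test uses only the greatest root $\theta_1$. Its null distribution is asymptotically Tracy-Widom \citep{Johnstone2008}. \cite{CNW} considered $m$ independent problems of this kind and the global null hypothesis $H_0=\bigcap_{j=1}^mH_{0j}$. They proposed to reject $H_0$ when the largest of the $m$ greatest roots is large, and they obtained Gumbel critical values for $m=O(p^{2/3})$. We call this the \emph{maximum test}. They examined its power by simulation.

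We ask which alternatives the maximum test detects, and whether another test can detect more. A maximum is meant for the situation where few of the $H_{0j}$ fail. We therefore suppose that $m^{1-\beta}$ of them fail, with $1/2<\beta\le1$, each in one unknown direction of its own. The value $\beta=1$ corresponds to a single false hypothesis.

For $m$ normal means the analogous question was settled by \cite{Ingster} and \cite{DJ}. Means of size $\sqrt{2a\log m}$ can be detected when $a>a_\beta$ and cannot when $a<a_\beta$, where
\begin{equation}\label{IDJ}
a_\beta=\beta-\tfrac12\quad(\tfrac12<\beta\le\tfrac34),\qquad a_\beta=(1-\sqrt{1-\beta})^2\quad(\tfrac34\le\beta\le1).
\end{equation}
The largest observation attains this boundary exactly when $\beta\ge3/4$. \cite{CaiWu} and \cite{Kotekal} showed that, for general sparse mixtures, the boundary is governed by the large deviations of the likelihood ratio of one observation.

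For one spiked problem there is a critical spike size $h_c$, above which $\theta_1$ separates from the other roots. This is the phase transition of \cite{BBP}. For a fixed spike below $h_c$ the null and alternative laws are contiguous, and the log likelihood ratio is asymptotically a linear statistic of all the roots \citep{OMH,JO}. For a fixed spike above $h_c$, local inference rests on the greatest root alone \citep{DJO}. It follows that our boundary must approach $h_c$. Near the critical point, \cite{Landon} and \cite{JKOP} found the null limit law of the log likelihood ratio for spiked Wigner matrices. These theorems describe typical values. With $m$ problems we need events whose probability is a negative power of $m$, under both hypotheses, and we need them for the Jacobi ensemble.

Theorem \ref{Renyi} supplies this information in the form of fractional moments of the likelihood ratio, and Theorem \ref{Boundary} turns it into the detection boundary. The answer differs from that for normal means. Whether the maximum test is optimal does not depend on $\beta$. It depends only on whether $\log m/\log p\to\infty$. In particular the maximum test is suboptimal throughout the range $m=O(p^{2/3})$. Combining the greatest roots differently, for instance by higher criticism, does not improve the boundary. The missing information is in the logarithm of the characteristic polynomial near the edge of the spectrum.

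Our main tool is the loop equation under an exponential tilt, a method due to \cite{Johansson}. \cite{BMP} showed that loop equations yield local laws with Gaussian tails. We prove the version needed here directly.

\section{Spiked Alternatives}\label{Spiked}

\noindent Throughout, $n=n_1+n_2$, $p\to\infty$, and $n_1/p$ and $n_2/p$ converge to limits in $(1,\infty)$. Estimates are asserted for large $p$. Positive constants $c,C$ may depend on these limits and on an exponent $t$ fixed below; further dependence is shown by a subscript. We write $f\asymp g$ if $c\le f/g\le C$.

Under the null law $\Pb_0$ the roots of one problem have density proportional to
\begin{equation}\label{null}
\prod_i\theta_i^{(n_2-p-1)/2}(1-\theta_i)^{(n_1-p-1)/2}\prod_{i<i'}|\theta_i-\theta_{i'}|.
\end{equation}
A \emph{spike of size} $h\ge0$ is an alternative of one of the following types.
\begin{enumerate}
\item[(I)] Covariance matrices: $A\sim W_p(\Sigma_1,n_1)$, $B\sim W_p(\Sigma_2,n_2)$, and $\Sigma_1^{-1}\Sigma_2$ has eigenvalues $1+h,1,\dots,1$.
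\item[(II)] MANOVA: $B$ is noncentral Wishart, with noncentrality matrix of rank one and trace $n_2h$.
\item[(III)] Canonical correlations: the roots are the squared sample canonical correlations between $p$ and $n_2$ variables on $n$ degrees of freedom. The only nonzero squared population canonical correlation is $n_2h/(n+n_2h)$.
\end{enumerate}
Let $\Theta=\operatorname{diag}(\theta_1,\dots,\theta_p)$. By \citet[equations (65), (73), (76)]{James}, the likelihood ratio of the roots is in each case
\begin{equation}\label{James}
\int g(\omega^T\Theta\omega)\,d\omega .
\end{equation}
Here $d\omega$ is the uniform law on the unit sphere, and $g$ is the likelihood ratio of the same problem with $p=1$. The function $g$ is a power series with nonnegative coefficients, so \eqref{James} is nondecreasing in each root. We write $\Pb_h$ and $L=L_h$ for the law and the likelihood ratio of type I:
\begin{equation}\label{LR}
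L_h=(\zeta-1)^{n_2/2}\zeta^{n_1/2}\int(\zeta-\omega^T\Theta\omega)^{-n/2}\,d\omega,\qquad \zeta=1+1/h .
\end{equation}

Define the spectral edges and two scaling constants by
\[
\lambda_\pm=\frac{\big(\sqrt{n_2(n-p)}\pm\sqrt{pn_1}\big)^2}{n^2},\quad \lambda=\lambda_+,\quad
M=\frac{n\sqrt{\lambda-\lambda_-}}{2\lambda(1-\lambda)}\asymp p,\quad \sigma_p=\frac{M^{-2/3}}{\lambda(1-\lambda)} .
\]
To first order, $\sigma_p$ is the Tracy-Widom scale of $\operatorname{logit}\theta_1$ in \cite{Johnstone2008}. The critical spike and the distance from it are
\begin{equation}\label{hc}
h_c=\sqrt{\frac{p}{n_2(1-\lambda)}},\qquad w=p\sigma_p\Big(\frac1{h_c}-\frac1h\Big),\qquad \delta=M^{-1/3}w .
\end{equation}
Near $h_c$ we have $\delta\asymp h-h_c$ and $w\asymp p^{1/3}(h-h_c)$.

Let $\mu$ be the law of \cite{Wachter}, with density $n\sqrt{(\lambda-x)(x-\lambda_-)}/(2\pi px(1-x))$ on $[\lambda_-,\lambda]$. Its Stieltjes transform is given by
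\[
S(z):=p\int\frac{d\mu(x)}{z-x}=V(z)-D(z),\quad V(z)=\frac{n_1-p}{2(1-z)}-\frac{n_2-p}{2z},\quad D(z)=\frac{n\sqrt{(z-\lambda_-)(z-\lambda)}}{2z(1-z)},
\]
where the square root behaves like $z$ at infinity. The functions $S$ and $2V-S$ are the two solutions of
\begin{equation}\label{quad}
z(1-z)(S^2-2VS)+p(n-p)=0 .
\end{equation}
Near the edge, $D(z)=M\sqrt{z-\lambda}\,(1+O(|z-\lambda|))$. Put $\zeta_c=1+1/h_c$. Equation \eqref{quad} and the identity $\sqrt{(n-p)\lambda}-\sqrt{p(1-\lambda)}=\sqrt{n_2}$ give
\begin{equation}\label{crit}
S(\lambda)=V(\lambda)=\sqrt{\frac{p(n-p)}{\lambda(1-\lambda)}}=\frac{n-p}{\zeta_c-\lambda}.
\end{equation}
Finally, let $\Phi(z)=p\int\log|z-x|\,d\mu(x)$. Let $I(x)=\int_\lambda^xD$ on $[\lambda,1)$ and $I=0$ on $[\lambda_-,\lambda]$. Then
\begin{equation}\label{Ibasic}
\Phi'+I'=V\ \text{ on }(\lambda_-,1),\qquad I(x)\ge cp(x-\lambda)^{3/2}\ \text{ on }[\lambda,1).
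\end{equation}

\section{Main Result}\label{Main}

\noindent We observe the roots of $m$ independent problems with the same $(p,n_1,n_2)$, each of any of the three types. A \emph{test} is a possibly randomized function of these $mp$ roots. Under $H_0$ all spikes are zero. Under $H_1(\beta,h)$ at least $m^{1-\beta}$ of the spikes are at least $h$. The \emph{power} of a test is the infimum of its rejection probability over $H_1(\beta,h)$.

Put $\ell=\log m$ and $\tau=(3\ell/2)^{1/3}$. A sequence $h=h_p>0$ is described by the two limits
\begin{equation}\label{av}
a=\lim\frac1{4\ell}\log\frac1{\max(h_c-h,\,p^{-1/3})},\qquad v=\lim\frac{w_+}{\tau},
\end{equation}
which we assume to exist in $[0,\infty]$. As $h$ increases to $h_c$, the parameter $a$ increases to its ceiling $\lim(\log p)/(12\log m)$. Beyond $h_c$ it stays there, and $v$ increases. With the convention $0\cdot\infty=0$, define
\begin{equation}\label{bstar}
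\beta^*(a,v)=\inf_{1\le t<2}\Big\{\frac1t+(t-1)\Big(a+\frac{v^3}{(2-t)^2}\Big)\Big\}.
\end{equation}
The expression in braces is convex in $t$, so $\beta^*=1$ exactly when $a+v^3\ge1$. For $a=0$ and $0<v\le1$ its minimum is at $t=2/(1+v)$, and
\begin{equation}\label{bzero}
\beta^*(0,v)=1-\tfrac14(1-v)^2(2+v),\qquad 0\le v\le1 .
\end{equation}

\begin{thm}\label{Boundary}
Let $m\to\infty$ with $\log m=o(p)$. Fix $\beta\in(1/2,1]$ and $\alpha\in(0,1)$.
\begin{enumerate}
\item[(i)] If $\beta<\beta^*(a,v)$ or $a+v^3>1$, then the level $\alpha$ test of Section \ref{Test} has power tending to one. This test depends on neither $\beta$ nor $h$.
\item[(ii)] If $\beta>\beta^*(a,v)$, then every level $\alpha$ test has power at most $\alpha+o(1)$.
\item[(iii)] If $\beta<\beta^*(0,v)$ or $v>1$, then the maximum test of size $\alpha$ has power tending to one. If $\beta>\beta^*(0,v)$, then every level $\alpha$ test that depends only on the $m$ greatest roots has power at most $\alpha+o(1)$.
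\end{enumerate}
\end{thm}

\begin{cor}\label{Cor}
If $\log m/\log p\to\infty$, the maximum test attains the detection boundary for every $\beta\in(1/2,1]$. If $\log m/\log p$ has a finite limit, then for every such $\beta$ there is a sequence $h$ for which the test in (i) has power tending to one, while all level $\alpha$ tests based on the greatest roots have power at most $\alpha+o(1)$.
\end{cor}

The formula \eqref{bstar} comes from the following result about a single problem. It gives the R\'enyi divergences between $\Pb_h$ and $\Pb_0$ across the phase transition.

\begin{thm}\label{Renyi}
Fix $t\in(0,2)$ and let $h-h_c\to0$ in any manner. Then
\[
\log\E_0L_h^t=t(t-1)\left\{\frac14\log\frac1{\max(h_c-h,\,p^{-1/3})}+\frac{2w_+^3}{3(2-t)^2}\right\}+o(w_+^3)+O(1).
\]
In particular $\E_0L_{h_c}^t\asymp p^{t(t-1)/12}$.
\end{thm}

The proofs require several lemmas. The first reduces all three types to type I. Vectors of ordered roots are compared coordinatewise.

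\begin{lem}\label{mono}
(a) For each type, the vector of roots is stochastically nondecreasing in $h$.

(b) Let $h$ be bounded and $\ell=o(p)$. There is $\Delta=O(\sqrt{\ell/p})$ with the following property. A vector of any type with spike $h$ and a vector of any type with spike $h+\Delta$ can be coupled so that the first is at most the second with probability at least $1-m^{-2}$.

(c) For each type, the likelihood ratio of $\theta_1$ alone is nondecreasing.
\end{lem}
\begin{proof}
By \eqref{James}, the roots are distributed as the eigenvalues of a symmetric matrix $0<\mathcal B<I_p$ with density proportional to
\[
g(\mathcal B_{11})\det(\mathcal B)^{(n_2-p-1)/2}\det(I_p-\mathcal B)^{(n_1-p-1)/2}.
\]
Write $\mathcal B=\operatorname{diag}(0,\Omega)+yy^T$ with $y=(\sqrt u,\sqrt{1-u}\,\xi)$ and $\xi\in\mathbb R^{p-1}$. Then $\det\mathcal B=u\det\Omega$ and $\det(I_p-\mathcal B)=(1-u)\det(I_{p-1}-\Omega-\xi\xi^T)$. The Jacobian is $(u(1-u))^{(p-1)/2}$, and the domain is a product set. Hence $u$ is independent of $(\xi,\Omega)$, the law of $(\xi,\Omega)$ does not involve $g$, and $u$ has the law of the root when $p=1$.

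Let $x\in(0,1)$ not be an eigenvalue of $\Omega$. By Sylvester's law of inertia, the number of eigenvalues of $\mathcal B$ above $x$ equals that of $\Omega$ plus the indicator of $u/x+(1-u)\xi^T(x-\Omega)^{-1}\xi>1$. This condition reads
\[
\xi^T(x-\Omega)^{-1}\xi>\frac{x-u}{x(1-u)},
\]
and the right side decreases in $u$. So every root is a nondecreasing function of $u$.

For the three types, $u/(1-u)$ is distributed as
\[
(1+h)\chi^2_{n_2}/\chi^2_{n_1},\qquad \chi^2_{n_2}(n_2h)/\chi^2_{n_1},\qquad \chi^2_{n_2}(n_2h\chi^2_n/n)/\chi^2_{n_1},
\]
with noncentralities in parentheses. Each law is stochastically increasing in $h$, which proves (a). By Bernstein's inequality, each variable lies within $O(\sqrt{\ell/p})$ of $(1+h)n_2/n_1$ with probability at least $1-m^{-2}/2$, uniformly for bounded $h$. This proves (b).

The null density of the ordered roots is multivariate totally positive of order two, because $(x-x')_+$ is totally positive of order two. For such a density, the conditional expectation of a nondecreasing function given one coordinate is nondecreasing \citep[Theorem 4.1]{KR}. Applying this to \eqref{James} proves (c).
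\end{proof}

We next study the roots near the edge. For $z\in\mathbb C$ write $\eta=\im z$ and
\[
R(z)=\sum_i\frac1{z-\theta_i},\qquad U=R-S,\qquad X(z)=\sum_i\log|z-\theta_i|-\Phi(z).
\]
For a \emph{scale} $r\in[p^{-2/3},1]$ put $k_r=pr^{3/2}\ge1$, $z_r=\lambda+\ii r$, $X_r=X(z_r)$ and
\[
\Xi_r=\sup\Big\{r|U(z)|\min\big((\eta/r)^6,(r/\eta)^{1/4}\big):\ |\re z-\lambda|\le4r,\ 0<\eta\le1\Big\}.
\]
We abbreviate $k=k_r$ and $\Xi=\Xi_r$. For $|s|\le1$, let $\Q_s$ be the probability measure with density proportional to $e^{sX_r}$ with respect to $\Pb_0$. Let $\langle\cdot\rangle$ be its expectation and $\|\cdot\|_{\psi_2}$ its sub-Gaussian norm.

\begin{lem}\label{local}
Uniformly in $|s|\le1$ and $p^{-2/3}\le r\le\rho\le1$,
\[
\|\Xi_\rho\|_{\psi_2}\le C\rho/r,\qquad \E_0e^{sX_r}\asymp r^{s/4-s^2/2}.
\]
\end{lem}
\begin{proof}
Let $\eta>0$, and put $f_i=\theta_i(1-\theta_i)/(z-\theta_i)$, $T(z,z')=\sum_if_i/(z'-\theta_i)$ and $W=2V-S-R=2D-U$. Integrate by parts in \eqref{null}, viewed as a density on $[0,1]^p$, along the vector field $(f_i)$. Using $f_i=z(1-z)/(z-\theta_i)+\theta_i+z-1$, we obtain for smooth $F$
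\[
\E_0\Big[F\big\{z(1-z)(R^2-2VR)+p(n-p)+T(z,z)\big\}\Big]+2\,\E_0\sum_if_i\partial_iF=0 .
\]
By \eqref{quad}, the expression in braces equals $T(z,z)-z(1-z)UW$. Since $\im V>0$, $\im S<0$ and $\im R<0$, we have
\begin{equation}\label{Wlow}
|W|\ge|\im S|+|\im R|,\qquad\text{and so}\qquad \sum_i|z-\theta_i|^{-2}\le|W|/\eta .
\end{equation}
We may therefore take $F=H/W$ with $H$ smooth and positive, which gives
\begin{equation}\label{loop}
z(1-z)\,\E_0[HU]=\E_0\Big[H\Big\{\frac{T(z,z)}W+\frac2{W^2}\sum_i\frac{f_i}{(z-\theta_i)^2}+\frac2W\sum_if_i\,\partial_i\log H\Big\}\Big].
\end{equation}

\emph{The sub-Gaussian bound.} Let $|z|\le10$ and $b=1+(r+|\re z-\lambda|)/\eta$. Since $\mu[\lambda-\eta b,\lambda]\ge c(\eta b)^{3/2}$, we have $|\im S|\ge cp\eta(\eta b)^{-1/2}$. Also $|z(1-z)|\ge c/b$: either $\eta b$ is small and $z$ is near $\lambda$, or $|z(1-z)|\ge\eta/2\ge c/b$.

Let $Z$ be the real or the imaginary part of $rU(z)$, and take $H=e^{sX_r+uZ}$ with $u\in\mathbb R$. By \eqref{Wlow}, the first term in the braces of \eqref{loop} has modulus at most $1/\eta\le b/r$. The second is at most $C/(\eta^2|W|)\le Cb^3/r$, because $p\ge r^{-3/2}$. Next,
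\[
|\partial_iX_r|\le\frac1{|z_r-\theta_i|}\le\frac{2\eta b}{r|z-\theta_i|},\qquad |\partial_iZ|\le\frac r{|z-\theta_i|^2},
\]
so the third term is at most $C(b+|u|b^2)/r$. Hence $|\frac d{du}\log\langle e^{uZ}\rangle|\le Cb^4(1+|u|)$, and
\begin{equation}\label{point}
\|rU(z)\|_{\psi_2}\le Cb^4 .
\end{equation}
For $j\in\mathbb Z$, cover the part of the region defining $\Xi_\rho$ where $2^j\le\eta/\rho\le2^{j+1}$ by $O(1+2^{-j})$ discs of radius $2^j\rho/8$ centred in it. The supremum of $|U|$ on one disc is at most $C$ times its average on the doubled disc, where $b\le C(1+2^{-j})$. By \eqref{point} and the triangle inequality,
\[
\|\Xi_\rho\|_{\psi_2}\le\frac{C\rho}r\sum_{j\in\mathbb Z}(1+2^{-j})^5\min(2^{6j},2^{-j/4})\le\frac{C\rho}r .
\]

\emph{The exponential moment.} We have
\[
\frac d{ds}\log\E_0e^{sX_r}=\langle X_r\rangle=\int_r^\infty\im\langle U(\lambda+\ii\eta)\rangle\,d\eta .
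\]
The range $\eta\le2r$ contributes $O(1)$ by \eqref{point}. For $\eta\ge2r$, use \eqref{loop} with $z=\lambda+\ii\eta$ and $H=e^{sX_r}$. The third term in the braces is then $-s\{T(z,z_r)+T(z,\bar z_r)\}/W$, and
\begin{equation}\label{Tid}
T(z,z')=-p-\frac{z(1-z)R(z)-z'(1-z')R(z')}{z-z'} .
\end{equation}
Suppose $\eta\ge\max(1,2r)$. Then the three values of $T$ are $O((p+|R(z_r)|)/\eta)$, while $|W|\ge cp/\eta$ and $\langle|R(z_r)|\rangle\le Cp$. So $\langle U\rangle=O(\eta^{-2})$, and this range contributes $O(1)$.

Suppose $2r\le\eta\le1$, and put
\[
e=\sqrt\eta+\sqrt{r/\eta}+\frac{|U(z)|+|U(z_r)|+\eta|U'(z)|}{p\sqrt\eta}.
\]
By \eqref{point} and Cauchy's formula, $\langle e+e^2\rangle\le C(\sqrt\eta+\sqrt{r/\eta})$. Insert $R=V-D+U$ into \eqref{Tid}. For $z'\in\{z_r,\bar z_r\}$ this gives
\[
T(z,z')=\frac{\lambda(1-\lambda)M}{\sqrt{\ii\eta}}\,(1+O(e)),\qquad T(z,z)=\frac{\lambda(1-\lambda)M}{2\sqrt{\ii\eta}}\,(1+O(e)).
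\]
Since $|W|\ge cp\sqrt\eta$, we also have $1/W=(1+O(e))/(2M\sqrt{\ii\eta})$. The second term in the braces of \eqref{loop} is $O(p^{-1}\eta^{-5/2})=O(\eta^{-1}\sqrt{r/\eta})$. Therefore
\[
\langle U(\lambda+\ii\eta)\rangle=\frac{1/4-s}{\ii\eta}+O\Big(\frac{\sqrt\eta+\sqrt{r/\eta}}\eta\Big).
\]
Thus $\langle X_r\rangle=(s-\frac14)\log(1/r)+O(1)$. Integration in $s$ finishes the proof.
\end{proof}

From now on $\eps>0$ denotes a sufficiently small constant, $N(K)$ is the number of roots in $K$, and $\vartheta=\max(\theta_1,\lambda)$. The next lemma is deterministic and holds for any $p$ real points.

\begin{lem}\label{determ}
Let $J=[\lambda-3r,\lambda+3r]$.
\begin{enumerate}
\item[(a)] For $x\in J$ we have $X(x)\le X_r+\eps k+C_\eps\Xi$.
\item[(b)] The average of $X$ over any subinterval of $J$ of length $\eps r$ is at least $X_r-\eps k-C_\eps\Xi$.
\item[(c)] If $\vartheta+\eps r\le x\le\lambda+3r$, then $|X(x)-X_r|+r|U(x)|+r^2|U'(x)|\le C_\eps\Xi$.
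\item[(d)] We have $N(J)\le C(k+\Xi)$. If $\Xi\le c_\eps k$, then $[\lambda-\eps r,\lambda]$ contains a root.
\end{enumerate}
\end{lem}
\begin{proof}
Let $x\in J$ and $0<\eta\le r$. The square root decay of the density of $\mu$ gives $|\im S(x+\ii\eta)|\le Ck/r$. Consequently
\begin{equation}\label{count}
0\le\Phi(x+\ii\eta)-\Phi(x)\le Ck\eta/r,\qquad \sum_i\frac{r^2}{|z_r-\theta_i|^2}=r|\im R(z_r)|\le Ck+\Xi .
\end{equation}
Integrating $U$ along a segment gives $|X(x+\ii\eta)-X_r|\le C(r/\eta)^6\Xi$. Since $|x-\theta_i|\le|x+\ii\eta-\theta_i|$, the choice $\eta=c\eps r$ proves (a).

For (b), note that
\[
\int_J\log\frac{|x+\ii\eta-\theta_i|}{|x-\theta_i|}\,dx\le\frac{C\eta r^2}{|z_r-\theta_i|^2}.
\]
Indeed, the integral over $\mathbb R$ is $\pi\eta$, and for $|\theta_i-\lambda|\ge4r$ the integrand is at most $C\eta^2/|z_r-\theta_i|^2$. Sum over $i$, use \eqref{count}, and take $\eta=c\eps^2r$.

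For (c), put $d=\eps r/2$. The function $U(z)\{(z-x)^2-d^2\}^6$ is analytic on $|z-x|\le d$. On the boundary circle $|(z-x)^2-d^2|=2d|\im z|$, so the function is bounded there by $(2d)^6r^5\Xi$. By the maximum principle, $|U|\le C_\eps\Xi/r$ on $|z-x|\le d/2$. This bounds $U(x)$, $U'(x)$ and $X(x)-X(x+\ii d/2)$, and proves (c).

The first claim in (d) follows from \eqref{count}. For the second, suppose that $\Xi\le k$ and that $[\lambda-\eps r,\lambda]$ contains no root. At $z=\lambda-\eps r/2+\ii\eta$ with $\eta\le\eps r$ we have $|\im S(z)|\ge c\sqrt\eps\,k/r$. On the other hand, \eqref{count} gives $|\im R(z)|\le C\eta k/(\eps r)^2$. Taking $\eta$ to be a small multiple of $\eps^{5/2}r$ yields $r|U(z)|\ge c\sqrt\eps\,k$, and hence $\Xi>c_\eps k$.
\end{proof}

The tilt leaves the exponential tail rate of the greatest root unchanged.

\begin{lem}\label{tail}
Uniformly in $|s|\le1$, in $r$ and in $x\in[\lambda,1)$,
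\begin{equation}\label{tailup}
\Q_s(\vartheta\ge x)\le C_\eps\big(e^{-(1-\eps)I(x)+\eps k}+e^{-c_\eps k^2}\big).
\end{equation}
If $r\to0$ and $k\to\infty$, then uniformly in $x\in[\lambda,\lambda+r]$,
\begin{equation}\label{taillow}
\Q_s\big(x\le\theta_1\le\lambda+2r,\ \Xi\le k^{3/4}\big)\ge e^{-I(x)-o(k)}.
\end{equation}
\end{lem}
\begin{proof}
Choose one root uniformly at random, and let $q$ be its conditional law under $\Q_s$ given the others. Fix a scale $\rho\in[r,1]$. Let $X^*$ and $\Xi^*$ be $X$ and $\Xi_\rho$ computed after the chosen root is moved to $\lambda-4\rho$. They depend only on the other roots, and $|\Xi^*-\Xi_\rho|\le2$. By \eqref{null} and \eqref{Ibasic}, on $[\lambda_-,1)$ the density of $q$ is proportional to
\begin{equation}\label{cond}
\frac{|z_r-u|^s}{|u-\lambda+4\rho|}\cdot\frac{e^{-I(u)+X^*(u)}}{\sqrt{u(1-u)}} .
\end{equation}
On $|u-\lambda|\le3\rho$ the first factor varies by a ratio of at most $C\rho/r\le Ck_\rho$.

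Let $K_0=[\lambda-\eps\rho,\lambda]$, and let $K\subset[\lambda,\lambda+2\rho]\cap(0,1)$ be an interval with left endpoint $x'$. Apply Lemma \ref{determ}(a) on $K$, where $\int_K(u(1-u))^{-1/2}du\le C\rho$. Apply Lemma \ref{determ}(b) and Jensen's inequality on $K_0$. This gives
\[
q(K)\le C_\eps k_\rho\,e^{-I(x')+2\eps k_\rho+C_\eps\Xi^*}q(K_0).
\]
Multiply by $p$ and by the indicator of $\Xi^*\le c_\eps k_\rho+2$, with $c_\eps$ small, and take expectations. Bound $N(K_0)$ by Lemma \ref{determ}(d), and the probability of $\Xi_\rho>c_\eps k_\rho$ by Lemma \ref{local}. We obtain
\[
\Q_s(N(K)\ge1)\le C_\eps e^{-I(x')+4\eps k_\rho}+2e^{-c_\eps k^2\rho/r}.
\]
For $x>\lambda$, apply this to the intersections of $[x,1)$ with $[\lambda,\lambda+2r]$ and with $[\lambda+\rho,\lambda+2\rho]$, $\rho=2r,4r,\dots$. On the latter intervals $I(x')\ge ck_\rho$, so the first exponent is at most $-(1-C\eps)I(x)-\eps k_\rho$. Summing and renaming $\eps$ proves \eqref{tailup}, which is trivial for $x=\lambda$.

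For \eqref{taillow}, take $\rho=r$ and $K=[x,x+\eps r]$, on which $I\le I(x)+C\eps k$. Now use part (b) of Lemma \ref{determ} on $K$ and part (a) on $K_0$. This gives
\[
\langle N(K)\rangle\ge c_\eps e^{-I(x)-C\eps k}\big\langle N(K_0)e^{-C_\eps\Xi}\big\rangle\ge c_\eps e^{-I(x)-C\eps k}.
\]
The last step holds because $\Xi\le C$ with probability at least $1/2$, and then $N(K_0)\ge1$ by Lemma \ref{determ}(d). The same lemma gives $\langle N(K)\rangle\le Ck\,\Q_s(\theta_1\ge x)+Ce^{-ck^2}$. Since $I(x)\le Ck$, we conclude that $\Q_s(\theta_1\ge x)\ge e^{-I(x)-o(k)}$. The events $\theta_1>\lambda+2r$ and $\Xi>k^{3/4}$ are negligible in comparison, by \eqref{tailup}, the inequality $I(\lambda+2r)\ge I(x)+ck$, and Lemma \ref{local}.
\end{proof}

In Lemmas \ref{phi}--\ref{moments} we assume $h-h_c\to0$. For $\lambda\le x<\zeta$ define $\varphi$ by
\[
2\varphi(x)=n_2\log(\zeta-1)+n_1\log\zeta+p\log\frac pn+(n-p)\log\frac{n-p}{n(\zeta-x)}-\Phi(x).
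\]

\begin{lem}\label{phi}
If $\delta<0$, there is a point $x_0=\lambda+\delta^2(1+O(\delta))$ with $\varphi(x_0)=\varphi'(x_0)=0$. For either sign of $\delta$ and small $\kappa\ge0$,
\begin{align}
\varphi'(\lambda+\kappa)&=\tfrac12M(\delta+\sqrt\kappa)+O(p(\kappa+\delta^2)),\label{phi1}\\
\varphi(\lambda+\kappa)&=M\big(\tfrac12\delta\kappa+\tfrac13\kappa^{3/2}-\tfrac16\delta^3\big)+O(p(\kappa^2+\delta^4)).\label{phi2}
\end{align}
Moreover $(\varphi-I/2)'\le Cp\delta_+$ on $(\lambda,1)$.
\end{lem}
\begin{proof}
We have $2\varphi'(x)=(n-p)/(\zeta-x)-S(x)$, so \eqref{phi1} follows from \eqref{hc} and \eqref{crit}. The function $\varphi'$ is increasing, and for every $\zeta>\zeta_c$ it has one zero $x_0\in(\lambda,\zeta)$. Equation \eqref{phi1} locates it when $\delta$ is small. Substituting $\zeta=x_0+(n-p)/S(x_0)$ and using \eqref{quad} gives
\[
\frac{n_2}{\zeta-1}+\frac{n_1}\zeta=S(x_0)=\frac{n-p}{\zeta-x_0}.
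\]
Hence $\frac d{d\zeta}\varphi(x_0)=0$. As $\zeta\to\infty$ we have $x_0/\zeta\to p/n$ and $\varphi(x_0)\to0$. So $\varphi(x_0)=0$ identically.

Integrating \eqref{phi1} from $\lambda$ to $x_0$ now gives $\varphi(\lambda)=-M\delta^3/6+O(p\delta^4)$ for $\delta<0$. The function $\delta\mapsto\varphi(\lambda)/p$ has a bounded fourth derivative near zero, so the same expansion holds for $\delta\ge0$. This proves \eqref{phi2}.

Finally, $2(\varphi-I/2)'=(n-p)/(\zeta-x)-V(x)$. It suffices to show that this is nonpositive on $(\lambda,1)$ when $\zeta=\zeta_c$. The function $2x(1-x)\{(\zeta_c-x)V(x)-(n-p)\}$ is a quadratic with leading coefficient $n$. It is negative at $0$ and vanishes at $\lambda$, so it is positive beyond $\lambda$.
\end{proof}

The next lemma splits the likelihood ratio into a factor that depends on $X_r$ and a factor that depends on the greatest root.

\begin{lem}\label{factor}
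Let $r\ge\delta^2$ be a scale.
\begin{enumerate}
\item[(a)] If $\theta_1\le\lambda+2r$, then $L\le C_\eps r^{1/4}\exp\{-X_r/2+\varphi(\vartheta)+\eps k+C_\eps\Xi\}$.
\item[(b)] Let $r\to0$, $k\to\infty$ and $\delta\ge-o(\sqrt r)$. Uniformly on $\{\lambda\le\theta_1\le\lambda+2r,\ \Xi\le k^{3/4}\}$,
\[
L\ge r^{1/4}\exp\{-X_r/2+\varphi(\theta_1)-o(k)\}.
\]
\item[(c)] Let $\delta<0$, $r=\delta^2$, $k\to\infty$ and $\theta_1\le\lambda+r/2$. Then $L\le Cr^{1/4}e^{-X_r/2+C\Xi}$. If also $\Xi\le C_0$, then $L\ge c_{C_0}r^{1/4}e^{-X_r/2}$.
\end{enumerate}
\end{lem}
\begin{proof}
Fix the roots and a point $x\in(\vartheta,\zeta)$, and put $\nu=n-p+2$. Let $f_x$ be the density of
\[
Z_x=\frac{\chi^2_\nu}{2(\zeta-x)}-\sum_i\frac{g_i^2}{2(x-\theta_i)},
\]
where the $g_i$ are standard normal and all variables are independent. Evaluate the gamma density of the first term at the sum, and integrate in polar coordinates for the vector $(g_i/\sqrt{x-\theta_i})$. This gives
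\[
f_x(0)=\frac{\Gamma(n/2)}{\Gamma(p/2)\Gamma(\nu/2)}(\zeta-x)^{\nu/2}\prod_i(x-\theta_i)^{1/2}\int(\zeta-\omega^T\Theta\omega)^{-n/2}d\omega,
\]
a real form of the contour integral in \citet[Lemma 1]{JO}. By \eqref{LR} and Stirling's formula, whenever $\zeta-x\ge c$,
\begin{equation}\label{Lf}
L\asymp\sqrt p\,f_x(0)\,e^{\varphi(x)-X(x)/2}.
\end{equation}
We also record that
\begin{equation}\label{meanvar}
\E Z_x=\varphi'(x)-\tfrac12U(x)+O(1),\qquad \operatorname{Var}Z_x=-\tfrac12S'(x)-\tfrac12U'(x)+O(p).
\end{equation}

Suppose $x\le\lambda+3r$. Let $\eta=\min\{1,C_1r(1+\Xi)^4\}$, with $C_1$ a large constant. Then $|\im R(\lambda+\ii\eta)|\ge cp\sqrt\eta$. For $\eta<1$ this follows from $|\im S(\lambda+\ii\eta)|\ge cp\sqrt\eta$ and the definition of $\Xi$, and for $\eta=1$ it is immediate. Thus the numbers $d_i=\eta^2/|\lambda+\ii\eta-\theta_i|^2\le1$ have a sum $d\ge cp\eta^{3/2}\ge8$. Since $x-\theta_i\le4|\lambda+\ii\eta-\theta_i|$, the concavity of the logarithm gives
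\begin{equation}\label{chf}
|\E e^{\ii\xi Z_x}|\le\prod_i\Big(1+\frac{d_i\xi^2}{16\eta^2}\Big)^{-1/4}\le\Big(1+\frac{\xi^2}{16\eta^2}\Big)^{-d/4}.
\end{equation}
By Fourier inversion $f_x(0)\le C\eta/\sqrt d$, that is,
\begin{equation}\label{fup}
\sqrt p\,f_x(0)\le C\eta^{1/4}\le Cr^{1/4}(1+\Xi).
\end{equation}

(a) Take $x=\vartheta+\eps r$. Then $\zeta-x\ge c$, and $|\varphi'|\le Ck/r$ on $[\lambda,x]$. Combine \eqref{Lf}, \eqref{fup} and Lemma \ref{determ}(c), and rename $\eps$.

(b) Take the same $x$. The variable $Z'=Z_x+g_1^2/(2\eps r)$ is independent of $g_1$. By \eqref{meanvar}, \eqref{phi1} and Lemma \ref{determ}(c), its mean lies between $c\sqrt\eps\,k/r$ and $Ck/r$, and its variance is at most $C_\eps k/r^2$. Hence $0<Z'\le Ck/r$ with probability at least $1/2$. On that interval the density of $g_1^2/(2\eps r)$ is at least $c_\eps rk^{-1/2}e^{-C\eps k}$. Therefore $\sqrt p\,f_x(0)\ge c_\eps r^{1/4}e^{-C\eps k}$. Use \eqref{Lf} and Lemma \ref{determ}(c), and let $\eps\to0$.

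(c) Take $x=x_0$. The upper bound follows from \eqref{Lf}, \eqref{fup} and Lemma \ref{determ}(c). Suppose $\Xi\le C_0$. By \eqref{meanvar}, $Z_x$ has mean $O(1/r)$ and variance of exact order $k/r^2$. It is a combination of independent $\chi_1^2$ variables with coefficients $O(1/r)$. By Lyapunov's theorem, $Z_x/\sqrt{\operatorname{Var}Z_x}$ converges to $N(0,1)$ along any sequence of such configurations. In \eqref{chf} we now have $\eta=O(r)$ and $d\ge ck$, so its characteristic function is dominated by $(1+c_{C_0}\xi^2)^{-1}$. Its density at zero therefore converges to $(2\pi)^{-1/2}$. Thus $\sqrt p\,f_x(0)\ge c_{C_0}r^{1/4}$, and \eqref{Lf} finishes the proof.
\end{proof}

Put
\[
Y=M^{1/3}\sqrt{\vartheta-\lambda},\qquad \Psi_t(r)=r^{-t(t-1)/8},\qquad G_t(y)=t\Big(\frac{wy^2}2+\frac{y^3}3-\frac{w^3}6\Big)-\frac{2y^3}3 .
\]

\begin{lem}\label{moments}
Fix $t\in[0,2)$.
\begin{enumerate}
\item[(a)] Let $r\to0$, $k\to\infty$, $-o(\sqrt r)\le\delta\le O(\sqrt r)$ and $0\le y_0=O(k^{1/3})$. Then
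\[
\log\E_0[L^t;\,Y\ge y_0]=\log\Psi_t(r)+\sup_{y\ge y_0}G_t(y)+o(k).
\]
The corresponding upper bound holds for the event $Y\le y_0$, with the supremum over $[0,y_0]$.
\item[(b)] If $w\to-\infty$, then $\E_0L^t\asymp\Psi_t(\delta^2)$.
\end{enumerate}
\end{lem}
\begin{proof}
We use the tilt $s=-t/2$. By Lemma \ref{local}, at every scale $r$ and for every $F\ge0$,
\begin{equation}\label{tilt}
\E_0\big[(r^{1/4}e^{-X_r/2})^tF\big]\asymp\Psi_t(r)\langle F\rangle .
\end{equation}
Let $r\ge\delta^2$, and let $K\subset[\lambda,\lambda+2r]\cap(0,1)$ be an interval. On $K$ we have $|\varphi|\le Ck$ and $|\varphi'|\le Ck/r$. For any event $\mathcal A$, Lemma \ref{local} gives $\langle e^{C_\eps\Xi};\mathcal A\rangle\le e^{\eps k}\Q_s(\mathcal A)+C_\eps e^{-c_\eps k^2}$. Cut $K$ into pieces of length at most $\eps r$, and apply Lemma \ref{factor}(a), \eqref{tilt} and \eqref{tailup} to each piece. After renaming $\eps$,
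\begin{equation}\label{piece}
\E_0[L^t;\,\vartheta\in K]\le C_\eps\Psi_t(r)\Big(\exp\Big\{\sup_K\big(t\varphi-(1-\eps)I\big)+\eps k\Big\}+e^{-c_\eps k^2}\Big).
\end{equation}

We claim that
\begin{equation}\label{far}
\E_0[L^t;\,\theta_1>\lambda+r/2]\le C\Psi_t(r)e^{-ck}
\end{equation}
in two cases: when $r\ge C_2\delta^2$ for a large constant $C_2$, and when $\delta<0$ and $r=\delta^2$. Consider $K=[\lambda+\rho/2,\lambda+2\rho]\cap(0,1)$ for the scales $\rho=r,2r,4r,\dots$. In the first case Lemma \ref{phi} gives $\varphi\le I/2+CC_2^{-1/2}k_\rho$ on $K$. In the second case $\varphi-I/2$ is nonincreasing, and at $\lambda+r/2$ it equals $-M|\delta|^3(1+o(1))/12<0$. Now $t<2$ and $I\ge ck_\rho$ on $K$. So in both cases \eqref{piece} at scale $\rho$, with $\eps$ small, is at most $C\Psi_t(\rho)e^{-ck_\rho}$. Since $\Psi_t(\rho)\le(\rho/r)\Psi_t(r)$, summation proves \eqref{far}.

(a) The assertion is unchanged if $r$ is multiplied by a constant. We may thus assume that $r\ge C_2\delta^2$, that the right side of \eqref{far} is smaller than the asserted value, and that the supremum is attained at a point $y_*\le M^{1/3}\sqrt r$. For $x\in[\lambda,\lambda+2r]$ and $y=M^{1/3}\sqrt{x-\lambda}$ we have $I(x)=2y^3/3+o(k)$. With \eqref{phi2} this gives $t\varphi(x)-I(x)=G_t(y)+o(k)$. Both upper bounds follow from \eqref{piece} and \eqref{far}.

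For the lower bound, let $x$ correspond to $y_*$, and restrict the expectation to the event in \eqref{taillow}. There $\varphi(\theta_1)\ge\varphi(x)-o(k)$ by \eqref{phi1}. Apply Lemma \ref{factor}(b), \eqref{tilt} and \eqref{taillow}.

(b) Take $r=\delta^2$. The upper bound follows from Lemma \ref{factor}(c), \eqref{tilt}, Lemma \ref{local} and \eqref{far}. By \eqref{tailup} and Lemma \ref{local}, the event $\{\theta_1\le\lambda+r/2,\ \Xi\le C_0\}$ has $\Q_s$-probability at least $1/2$ for a large constant $C_0$. Lemma \ref{factor}(c) and \eqref{tilt} then give the lower bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Renyi}]
By passing to subsequences it suffices to treat three cases. If $w\to-\infty$, use Lemma \ref{moments}(b).

If $w\to\infty$, use Lemma \ref{moments}(a) with $r=\delta^2$ and $y_0=0$, so that $k\asymp w^3$. The maximum of $G_t$ is at $y=tw/(2-t)$ and equals $2t(t-1)w^3/(3(2-t)^2)$. Also $\log\Psi_t(r)=t(t-1)(\log p)/12+O(\log w)$.

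If $w$ is bounded, Lemma \ref{moments}(a) shows that $\log\E_0L^t-t(t-1)(\log p)/12=o(k)$ for every sequence $k\to\infty$ with $k=o(p)$. This difference is therefore bounded.
\end{proof}

We record two consequences. Let $h-h_c\to0$ and $v<\infty$. If also $a<\infty$, Theorem \ref{Renyi} gives
\begin{equation}\label{Lambda}
\E_0L^t=m^{\Lambda(t)+o(1)},\qquad \Lambda(t)=t(t-1)\Big(a+\frac{v^3}{(2-t)^2}\Big),\qquad 0<t<2 .
\end{equation}
If $v>0$, Lemma \ref{moments}(a) with $k=\ell$ and $t\in\{0,1\}$ gives, for fixed $u\ge0$ and any value of $a$,
\begin{equation}\label{tails}
\Pb_0(Y\ge u\tau)=m^{-u^3+o(1)},\qquad \Pb_h(Y\ge u\tau)=m^{-(u-v)_+^2(2u+v)/4+o(1)} .
\end{equation}
It also gives $\Pb_h(Y\le u\tau)\to0$ for $u<v$.

We pass from these estimates to testing through the Hellinger distance, as in \cite{CaiWu}. For $\gamma\in(0,1)$ put
\begin{equation}\label{Hell}
\mathcal H(\gamma,L)=\E_0\big(\sqrt{1-\gamma+\gamma L}-1\big)^2\asymp\E_0\min\big\{\gamma^2(L-1)^2,\ \gamma|L-1|\big\}.
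\end{equation}
The Hellinger affinity between the $m$-fold products of $\Pb_0$ and of $(1-\gamma)\Pb_0+\gamma\Pb_h$ is $(1-\mathcal H/2)^m$. So their total variation distance tends to zero if $m\mathcal H\to0$.

The function $\beta^*$ is positive, nondecreasing and concave in $(a,v^3)$, and is therefore continuous from below. Hence the hypothesis of (i), and the first hypothesis of (iii), persist when $a$ and $v$ are lowered slightly, or lowered from $\infty$ to large finite values.

\begin{proof}[Proof of Theorem \ref{Boundary}(ii) and (iii)]
For the negative statements, give each problem the spike $h$ independently with probability $\gamma=\ell m^{-\beta}$. With probability tending to one the resulting configuration belongs to $H_1(\beta,h)$. It is therefore enough to bound the power of the Neyman-Pearson test against this mixture. That test is nondecreasing in the roots, by \eqref{James}. The same holds if only the greatest roots are observed, by Lemma \ref{mono}(c). By Lemma \ref{mono}(a) and (b), at a cost of at most $1/m$ we may replace the spikes by spikes of type I and of any size $h'\ge h+\Delta$.

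(ii) Here $a+v^3<1$. Take $h'=\max(h+\Delta,\,h_c-1/\ell)$. Then $h'-h_c\to0$, and $h'$ has the same limits \eqref{av} as $h$. Indeed, $p^{1/3}\Delta=o(\tau)$, so $v$ is unchanged. When $\ell\le p^{1/4}$ we have $\Delta=o(p^{-1/3})$, and the logarithm in \eqref{av} changes by $O(\log\ell)$. When $\ell>p^{1/4}$ that logarithm is $o(\ell)$ for both sequences. By \eqref{Hell} and \eqref{Lambda}, for $1\le t<2$,
\[
m\mathcal H(\gamma,L_{h'})\le Cm\gamma^t(1+\E_0L_{h'}^t)=m^{1-\beta t+\Lambda(t)+o(1)}.
\]
By \eqref{bstar}, the exponent is negative for some $t$.

(iii) Suppose $\beta>\beta^*(0,v)$. Choose $v'\in(v,1)$ with $\beta':=\beta^*(0,v')<\beta$, and let $h'$ correspond to $w=v'\tau$. The likelihood ratio $\tilde L=\E_0[L_{h'}\mid\theta_1]$ is nondecreasing. Hence on $\{Y<u\tau\}$ it is at most $\Pb_{h'}(Y\ge u\tau)/\Pb_0(Y\ge u\tau)$. Partition $0\le u\le1$ into finitely many intervals, apply \eqref{tails}, and let the mesh tend to zero. This gives
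\[
\limsup\frac1\ell\log\E_0[\tilde L^2;\,Y<\tau]\le\max_{0\le u\le1}\Big\{u^3-\tfrac12(u-v')_+^2(2u+v')\Big\}=2\beta'-1 .
\]
For the equality, note that the function in braces equals $(3u^2v'-v'^3)/2$ for $u\ge v'$, so it is increasing on $[0,1]$. Use the quadratic bound in \eqref{Hell} on $\{Y<\tau\}$ and the linear bound on $\{Y\ge\tau\}$. Since $\Pb_{h'}(Y\ge\tau)=m^{\beta'-1+o(1)}$, we get
\[
m\mathcal H(\gamma,\tilde L)\le m^{2(\beta'-\beta)+o(1)}+m^{\beta'-\beta+o(1)}\to0 .
\]

Now suppose $\beta<\beta^*(0,v)$ or $v>1$. The maximum test is nondecreasing in the roots. By Lemma \ref{mono} we may assume that there are $\lceil m^{1-\beta}\rceil$ spikes, of type I and with $w=v'\tau$, where $0<v'<v$ and $v'$ satisfies the same hypothesis. The critical value has null tail probability $1-(1-\alpha)^{1/m}$. By \eqref{tails} it corresponds to $Y=\tau(1+o(1))$. If $v'>1$, a single spiked problem exceeds it with probability tending to one. Otherwise each spiked problem exceeds it with probability $m^{\beta^*(0,v')-1+o(1)}$, independently of the others. The expected number of exceedances then tends to infinity, so the power tends to one.
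\end{proof}

\subsection{An adaptive $\alpha$ level test}\label{Test}

\noindent Consider the spike sequences
\begin{equation}\label{grid}
h_c(1-m^{-4a'})\qquad\text{and}\qquad h_c+\frac{h_c^2\,v'\tau}{p\sigma_p},
\end{equation}
where $a'$ and $v'$ are positive rationals. Let $(\beta_l,h_l)_{l\ge1}$ be a fixed enumeration of all pairs of a rational $\beta_l\in(1/2,1]$ and one of these sequences. Write $\theta^{(j)}$ for the roots of the $j$th problem, and put
\[
\mathcal E_l=\prod_{j=1}^m\Big\{1-m^{-\beta_l}+m^{-\beta_l}L_{h_l}(\theta^{(j)})\Big\},\qquad \mathcal E=\sum_{l\ge1}2^{-l}\mathcal E_l .
\]
The test rejects $H_0$ when $\mathcal E\ge1/\alpha$. Since $\mathcal E$ has null expectation one, the level is at most $\alpha$ for every $m$ and $p$.

\begin{proof}[Proof of Theorem \ref{Boundary}(i)]
We first choose a sequence $h'$ from \eqref{grid} with $h'+\Delta\le h$, whose limits \eqref{av} are finite and satisfy the hypothesis. If $v>0$ and $a<\infty$, take the second form with a suitable $v'<v$. Its limits are $(a,v')$. Otherwise $v=0$ or $a=\infty$, and then $a>0$ because $\beta^*(0,0)=1/2$. Take the first form with a suitable $a'<a$. In this case $\ell=O(\log p)$, and $(h_c-h)_+$, $p^{-1/3}$ and $\Delta$ are all $o(m^{-4a'})$. So $h'+\Delta\le h$, and the limits of $h'$ are $(a',0)$.

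Each $\mathcal E_l$ is symmetric in the problems and nondecreasing in the roots. By Lemma \ref{mono}, it suffices to find a fixed $l$ such that $\mathcal E_l\to\infty$ in probability when $\lceil m^{1-\beta}\rceil$ problems have law $\Pb_{h'}$ and the rest have law $\Pb_0$. From now on $a$, $v$, $L$ and $\Lambda$ refer to $h'$.

Suppose $a+v^3>1$, and take $(\beta_l,h_l)=(1,h')$. For small $\eps$, and $t<1$ close to $1$, \eqref{Lambda} gives
\[
\Pb_{h'}(L\le m^{1+\eps})\le m^{(1+\eps)(1-t)}\,\E_0L^t\to0 .
\]
Since $\mathcal E_l\ge(1-1/m)^{m-1}L(\theta^{(j)})/m$ for every $j$, the claim follows.

Suppose instead that $\beta<\beta^*(a,v)$. Take $h_l=h'$ and $\beta<\beta_l<\beta^*(a,v)$, and put $\gamma=m^{-\beta_l}$. The function $f(t)=1-\beta_lt+\Lambda(t)$ is smooth and convex on $[1,2)$, and $f\ge\beta^*(a,v)-\beta_l>0$ there. Fix $t\in(1,2)$. By \eqref{Lambda} and Chernoff's bound, $\ell^{-1}\log L\to\Lambda'(t)>0$ in probability under the law proportional to $L^t\,d\Pb_0$. So $L=m^{\Lambda'(t)+o(1)}$ on an event of null probability $m^{\Lambda(t)-t\Lambda'(t)+o(1)}$. By \eqref{Hell},
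\[
\liminf\frac1\ell\log\big(m\mathcal H(\gamma,L)\big)\ge f(t)+\min\{(2-t)f'(t),\,(1-t)f'(t)\}.
\]
If $f'$ has a zero in $(1,2)$, take $t$ to be that zero. If $f'>0$ on $(1,2)$, let $t\downarrow1$. If $f'<0$ on $(1,2)$, let $t\uparrow2$ and note that $f'\ge-1$. In each case the minimum tends to zero, so $m\mathcal H\to\infty$.

Thus $\E_0\sqrt{\mathcal E_l}\to0$. Under the mixture with likelihood ratio $\mathcal E_l$, the probability of $\mathcal E_l\le x$ is at most $\sqrt x\,\E_0\sqrt{\mathcal E_l}$, which tends to zero for each $x$. With probability tending to one this mixture has fewer than $m^{1-\beta}$ spikes. The claim follows by symmetry and monotonicity.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Cor}]
If $\log m/\log p\to\infty$, then $a=0$ for every $h$, and the two boundaries coincide. If the limit is finite, all sequences with $v>0$ have the same value $a>0$. Let $v_\beta\in(0,1]$ solve $\beta^*(0,v_\beta)=\beta$. If $\beta<1$, then $\beta^*(a,v_\beta)>\beta$. This is because the expression in \eqref{bstar} is close to or above $1$ for $t$ near $1$, and for the other $t$ it gains $(t-1)a$. If $\beta=1$, then $a+v_\beta^3>1$. In both cases take $v$ slightly below $v_\beta$, and apply parts (i) and (iii) of Theorem \ref{Boundary}.
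\end{proof}

\section{Examples}

\noindent Solving \eqref{bzero}, the threshold of the maximum test is $w\sim v_\beta(\frac32\log m)^{1/3}$ for every $m$, where
\[
v_\beta=2\sin\Big(\tfrac13\arcsin(2\beta-1)\Big).
\]
It always lies above $h_c$. To describe the optimal threshold, let $\bar a=\lim(\log p)/(12\log m)$. The curve $\beta=\beta^*(a,0)$ is exactly the normal means boundary \eqref{IDJ}. So if $a_\beta<\bar a$, the optimal threshold lies \emph{below} the phase transition, at
\[
h_c-h=m^{-4a_\beta+o(1)} .
\]
If $a_\beta>\bar a$, it lies above the transition, at
\[
v^3=\sup_{1<t<2}(2-t)^2\Big\{\frac{\beta-1/t}{t-1}-\bar a\Big\}.
\]
For a single false hypothesis these read $h_c-h=m^{-4+o(1)}$ when $\bar a>1$, and
\[
\tfrac23w^3\sim\log m-\tfrac1{12}\log p
\]
when $\bar a<1$. The maximum test needs $\frac23w^3\sim\log m$. In the second case, discarding all roots but the greatest thus costs as much as multiplying the number of hypotheses by $p^{1/12}$. Table \ref{tab} evaluates these formulas.

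\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
 & $\beta=0.6$ & $\beta=0.75$ & $\beta=0.9$ & $\beta=1$\\
\midrule
Greatest roots only, any $m$ & $v=0.13$ & $v=0.35$ & $v=0.61$ & $v=1$\\
All roots, $m=p^{2/3}$ & $h_c-m^{-0.4}$ & $v=0.24$ & $v=0.54$ & $v=0.96$\\
All roots, $m=p^{1/6}$ & $h_c-m^{-0.4}$ & $h_c-m^{-1}$ & $h_c-m^{-1.87}$ & $v=0.79$\\
All roots, $m=p^{o(1)}$ & $h_c-m^{-0.4}$ & $h_c-m^{-1}$ & $h_c-m^{-1.87}$ & $h_c-m^{-4}$\\
\bottomrule
\end{tabular}
\caption{Asymptotic detection thresholds, given by $v$ above the transition and by $h$ below it.}\label{tab}
\end{table}

\subsection{Equality of Covariance Matrices}

\noindent For the hypotheses $H_{0j}:\Sigma_{j1}=\Sigma_{j2}$, the restriction to rank one can be dropped. Suppose that $\Sigma_{j2}-\Sigma_{j1}$ is positive semidefinite for every $j$, and that $\Sigma_{j1}^{-1}\Sigma_{j2}$ has an eigenvalue at least $1+h$ for at least $m^{1-\beta}$ indices. By \cite{ADG}, a test that is nondecreasing in each sample root has power nondecreasing in each eigenvalue of $\Sigma_{j1}^{-1}\Sigma_{j2}$. The maximum test and the test of Section \ref{Test} are of this kind. The larger alternative contains the rank one alternative, so the lower bounds persist as well. Theorem \ref{Boundary} therefore holds for it without change.

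\subsection{MANOVA}

\noindent Consider $m$ independent batches, each with $q$ groups of $N$ observations, so that $n_1=q(N-1)$ and $n_2=q-1$. If the group means $\mu_1,\dots,\mu_q$ of a batch lie on a line, the batch has a spike of type II and size
\[
h=\frac N{q-1}\sum_{i=1}^q(\mu_i-\bar\mu)^T\Sigma^{-1}(\mu_i-\bar\mu).
\]
Theorem \ref{Boundary} applies for fixed $N\ge2$ when $q/p$ has a limit in $(1,\infty)$. This includes the design $q=2p$ used by \cite{CNW}. The statistic $\mathcal E$ is built from the likelihood ratio of type I, yet it attains the boundary here too.

\section{Discussion}

\noindent Near the phase transition, the evidence for a spike has two sources, which appear as the two terms of Theorem \ref{Renyi}. The greatest root contributes an amount of order $w_+^3$. The other roots contribute an amount that grows logarithmically as $h\uparrow h_c$ and saturates at $(\log p)/12$. The price of searching $m$ problems is of order $\log m$. The second source is negligible against this price exactly when $m$ is superpolynomial in $p$.

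The optimality statements concern invariant tests and Gaussian data, with $n_1$ and $n_2$ proportional to $p$. We have not treated points on the boundary itself, the dense range $\beta\le1/2$, or $m$ exponential in $p$. In the last regime the shift $\Delta$ in Lemma \ref{mono} is no longer negligible, and the three types need not share a boundary. The results are asymptotic, and the size of the gain over the maximum test at moderate $p$ remains to be studied numerically.

\end{document}
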